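# Constrained Local Robustness Is Not an Equilibrium Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who switches models by a Bayes factor rule may keep a misspecified model because no nearby model in the same parametric family fits much better. Ba (2022) shows that this requires a Berk-Nash equilibrium at which the model locally minimizes Kullback-Leibler divergence, provided that action frequencies converge to an equilibrium or that a myopic agent has two actions. I show that the requirement survives patience but not a third action. On an open set of three-asset investment problems, the unique equilibrium gives the wrong verdict in both directions. For smooth families, and outside a boundary case, survival is decided instead by the fit at all limit points of the action frequency. No static criterion can replace this dynamic one. With a fixed but large number of assets, robustness is undecidable, and no first-order formula built from arithmetic and exponentials describes it. With a variable number of assets, it is PSPACE-hard even where small perturbations do not change the answer.

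**Keywords:** misspecified Bayesian learning, model switching, local robustness, Berk-Nash equilibrium, cycles, undecidability

# 1 Introduction

People who doubt a theory usually try small repairs first. They adjust a coefficient and keep the functional form. Ba (2022) formalizes resistance to such repairs as *constrained local robustness*: with positive probability, an agent who compares her model with any nearby model from the same family ends up keeping her own.[^1]

An analyst would like to recognize robust models without solving for the learning dynamics. Ba proposes a natural test: look for a Berk-Nash equilibrium at which no nearby parameter fits the equilibrium data better. Her Theorem 5 shows that a robust model must pass this test if action frequencies converge to an equilibrium. Her Theorem 7 drops convergence for a myopic agent with two actions. She leaves the general case open. Is the test necessary in general? If not, can a better static test take its place?

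This paper answers both questions in the negative. Consider an investor who believes that exactly one of three assets has an edge, a mean return of 1 rather than 0. She ignores the effect of her own trades. In truth, the asset she holds has mean return 2, the next asset has mean return 3, and the remaining one has mean return −5. The unique equilibrium holds each asset a third of the time, so every asset returns 0 on average. The equilibrium test therefore predicts that she will revise the edge downward and will resist revising it upward.

She does the opposite (Theorem 2). She moves from asset to asset in ever longer spells, and the long-run average return of her current favorite is at least 2. Against downward revisions, her model survives from every prior, with probability approaching one as the revisions become small. An arbitrarily small upward revision can displace it almost surely. These conclusions hold for every discount factor and switching threshold, and for all nearby returns. The example is minimal: with two actions, the test remains necessary at every discount factor (Proposition 1).

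Theorem 1 identifies what the test misses. For smooth families, I measure how quickly the fit deteriorates in the most promising direction of revision, and I take the lowest value of this *margin* over the limit points of the action frequency. The model survives small revisions on paths where this value is positive and can be displaced on paths where it is negative. No convergence assumption is needed.

Theorem 3 shows that the reference to dynamics cannot be removed. In the same investment problem with sufficiently many assets, neither the robust cases nor the non-robust cases can be listed by an algorithm. Checkable sufficient conditions and checkable necessary conditions will therefore always leave a gap. No formula that quantifies over strategies, beliefs, and parameters and uses arithmetic and exponentials describes the robust cases either. When the number of assets varies, the problem is PSPACE-hard even among instances whose answer is insensitive to small changes in returns.

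Section 2 presents the framework and Section 3 the equilibrium test. Section 4 contains the general results, and Section 5 studies the investment problem. Section 6 concludes. Appendix A collects auxiliary lemmas, and Appendix B proves the results.

[^1]: Theorem numbers and comparisons refer to the version of March 5, 2022. A revised version appeared as Ba (2026).

## Related Literature

The framework and the question come from Ba (2022). Lemma 3 adapts the covering argument behind her Theorem 5. Her characterization of global robustness is unaffected by my results. Fudenberg and Lanzani (2023) study resistance to nearby models at a steady state of an evolutionary process. Jin (2026) studies selection among equally well-fitting explanations, including selection by model switching.

Berk-Nash equilibrium is due to Esponda and Pouzo (2016). Esponda, Pouzo, and Yamamoto (2021) show that beliefs track action frequencies, and that frequencies can cycle with three actions. Ba cites their example as the obstacle to extending her two-action proof. A cycle alone does not settle her question, because a cycling model must resist revision at every point of the cycle. My example has the outward spiral of fictitious play found by Shapley (1964) and Gaunersdorfer and Hofbauer (1995). Inequality (3) is a noisy version of the comparison between anticipated and realized payoffs in Monderer, Samet, and Sela (1997).

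Theorem 3 draws on work on computation by dynamical systems. Machines can be simulated by piecewise linear maps (Koiran, Cosnard, and Garzon, 1994), piecewise constant vector fields (Asarin, Maler, and Pnueli, 1995), and constrained random walks (Gamarnik, 2002). The idea of studying counter machines from arbitrary configurations, to obtain problems harder than halting, is in Kurtz and Simon (2007). For replicator dynamics, Andrade, Frongillo, and Piliouras (2022) prove that reachability is undecidable, and Hirota (2026) studies noncomputable basin probabilities.

The simulation here must work from every prior and under Gaussian noise in every coordinate. Noise of fixed size can make long-run behavior computable (Braverman, Grigo, and Rojas, 2012). It does not do so for a Bayesian learner, whose accumulated evidence outgrows the noise.

# 2 Framework

## 2.1 Environment and Models

In each period $t=0,1,\dots$, an agent with discount factor $\delta\in[0,1)$ takes an action $a_t$ from a finite set $\mathcal A$. She observes an outcome $y_t$ with true density $q^*(\cdot|a_t)$ and receives $u(a_t,y_t)$.

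A *family* is a collection of densities $q(\cdot|a,\omega)$ indexed by a subset $\Omega^q$ of a Euclidean space. All densities are positive, payoffs are integrable under each of them, and each $\ln(q^*/q)$ is integrable under the truth. A *model* $\theta$ is a finite set $\Omega^\theta\subseteq\Omega^q$. It is used with a full-support prior $\pi_0^\theta$ and a pure policy that maximizes subjective discounted payoffs. The initial model $\theta$ satisfies the following condition.

**Assumption 1.** *Each $\omega\in\Omega^\theta$ is the center of a closed ball to which every $\ln q(y|a,\cdot)$ extends as a continuously differentiable function. On this ball, the gradient is bounded by a $q^*(\cdot|a)$-integrable function of $y$.*

## 2.2 Switching and Persistence

The likelihoods of a parameter and of a model are

$$L_t(\omega)=\prod_{\tau<t}q(y_\tau|a_\tau,\omega),\qquad l_t^\theta=\sum_{\omega\in\Omega^\theta}\pi_0^\theta(\omega)L_t(\omega).$$

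A *switcher* starts with $\theta$ and also considers a competing model $\theta^c$. She changes models whenever the likelihood of the other model exceeds $\alpha>1$ times that of her current one. She acts on the posterior and policy of her current model. A *dogmatic modeler* always uses $\theta$. Their histories have laws $\mathbb P_S$ and $\mathbb P_B$, respectively. Model $\theta$ *persists* if, with positive probability, the switcher eventually keeps it forever.

An *$\epsilon$-competitor* is a model from the same family, together with a prior and an optimal policy, such that $\Omega^{\theta^c}$ is within Hausdorff distance $\epsilon$ of $\Omega^\theta$ and $\pi_0^{\theta^c}$ is within Prokhorov distance $\epsilon$ of $\pi_0^\theta$.

**Definition 1** (Ba, 2022)**.** Model $\theta$ is *robust at* a prior and policy if, for some $\epsilon>0$, it persists against every $\epsilon$-competitor. It is *$q$-constrained locally robust*, or simply *robust*, if it is robust at some prior and policy.

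For a given prior and policy, define the *survival probability*

$$s=\lim_{\epsilon\downarrow0}\ \inf_{\epsilon\text{-competitors}}\mathbb P_S(\text{the switcher eventually keeps }\theta\text{ forever}).$$

If $s>0$, the model is robust.

# 3 The Equilibrium Test

For a strategy $\sigma\in\Delta\mathcal A$, let

$$K(\sigma,\omega)=\sum_a\sigma(a)\,D_{KL}\big(q^*(\cdot|a)\,\|\,q(\cdot|a,\omega)\big)$$

be the weighted Kullback-Leibler (KL) divergence. Let $\Omega^\theta(\sigma)$ be the set of its minimizers in $\Omega^\theta$. Strategy $\sigma$ is a *Berk-Nash equilibrium* (BN-E) if some belief on $\Omega^\theta(\sigma)$ makes every action in its support myopically optimal. The set of BN-E is compact (Ba, 2022, Lemma 8).

**Definition 2.** Model $\theta$ is *locally KL-minimizing* at $\sigma$ if every element of $\Omega^\theta(\sigma)$ is a local minimizer of $K(\sigma,\cdot)$ on $\Omega^q$. It *passes the equilibrium test* if it is locally KL-minimizing at some BN-E.

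I use a first-order measure of this property. Let $\mathcal T(\omega)$ be the compact set of limits of $(\omega'-\omega)/\|\omega'-\omega\|$ as $\omega'\to\omega$ in $\Omega^q\setminus\{\omega\}$. These are the directions in which $\omega$ can be revised. The *margin* at $\sigma$ is

$$M(\sigma)=\min\{\nabla_\omega K(\sigma,\omega)\cdot v:\ \omega\in\Omega^\theta(\sigma),\ v\in\mathcal T(\omega)\},$$

with $\min\emptyset=+\infty$. The model is locally KL-minimizing at $\sigma$ if $M(\sigma)>0$, and it is not if $M(\sigma)<0$. Since $\Omega^\theta(\cdot)$ has a closed graph, $M$ is lower semicontinuous.

# 4 Robustness

## 4.1 The Long-Run Margin

Let $\sigma_t$ be the frequency of actions before period $t$. The *long-run margin* of a path is

$$M_\infty=\min\{M(\sigma):\sigma\text{ is a limit point of }(\sigma_t)\}.$$

**Theorem 1.** *Suppose Assumption 1 holds, and fix any $\alpha>1$, $\delta<1$, prior, and policy. Then*

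$$\mathbb P_B(M_\infty>0)\ \le\ s\ \le\ \mathbb P_B(M_\infty\ge0).$$

*Model $\theta$ is robust at this prior and policy if $\mathbb P_B(M_\infty>0)>0$. It is not robust at them if $\mathbb P_B(M_\infty\le-c)=1$ for some $c>0$.*

The intuition is as follows. With a positive long-run margin, every small revision of a leading parameter lowers the likelihood after some date. Before that date, a small enough revision cannot move the Bayes factor much. With a negative margin at even one limit point, some revision is far ahead infinitely often. A competitor that contains both this revision and the original model is eventually adopted and never dropped.

The theorem determines $s$ exactly unless $M_\infty$ has an atom at zero. Its lower bound controls all $\epsilon$-competitors at once, so the bound also holds against any finite number of simultaneous competitors without raising $\alpha$. The theorem does not decide robustness when the essential supremum of $M_\infty$ is zero. This happens, for example, when the best-fitting parameters are interior optima, and Ba's local dominance condition remains useful there.

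## 4.2 Where the Test Remains Necessary

**Proposition 1.** *For every $\alpha>1$ and $\delta<1$, a robust model passes the equilibrium test if either (i) $|\mathcal A|=2$, or (ii) for every $\sigma$, the function $K(\sigma,\cdot)$ has at most one local minimizer on $\Omega^q$.*

The proof does not use Assumption 1, so part (i) extends Ba's Theorem 7 to forward-looking agents. Part (ii) covers strictly convex divergences on convex parameter sets. A counterexample thus needs at least three actions and a family with several locally best explanations.

# 5 Application: Chasing Past Returns

An investor holds one of $n$ assets in each period. She observes the whole return vector $y\in\mathbb R^n$ and receives $u(a,y)=y(a)$. When she holds asset $a$, returns have distribution $N(\mu(a),I)$. I call $\mu$ the *return matrix*, and write

$$\mu(\sigma)=\sum_a\sigma(a)\mu(a),\qquad r(\sigma)=\max_i\mu_i(\sigma).$$

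The investor believes that returns have distribution $N(\omega,I)$ whatever she holds. Her model says that one asset has an edge of size 1, so $\Omega^\theta=\{e_1,\dots,e_n\}$, the unit vectors. She may reconsider the size of the edge. The *downward family* and the *upward family* are

$$\Omega^\downarrow=\{\lambda e_i:\lambda\in[0,1],\ i\le n\},\qquad \Omega^\uparrow=\{\lambda e_i:\lambda\in[1,2],\ i\le n\}.$$

Both satisfy Assumption 1. Up to a term independent of $\omega$, we have $K(\sigma,\omega)=\|\omega\|^2/2-\omega\cdot\mu(\sigma)$. Therefore[^2]

$$\sigma\text{ is a BN-E}\iff\operatorname{supp}\sigma\subseteq\arg\max_i\mu_i(\sigma),\tag{1}$$

and the margins in the two families are

$$M^\downarrow(\sigma)=r(\sigma)-1,\qquad M^\uparrow(\sigma)=1-r(\sigma).\tag{2}$$

The investor thinks that her information does not depend on her action, so she behaves myopically at every $\delta$. A dogmatic modeler holds an asset with the highest *score*

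$$x_t(i)=\ln\pi_0^\theta(e_i)+\sum_{\tau<t}y_\tau(i).$$

In each period, the highest score rises by at least the return on the asset held. Hence

$$\max_i x_t(i)\ \ge\ \max_i x_0(i)+\sum_{\tau<t}\mu_{a_\tau}(a_\tau)+U_t,\tag{3}$$

where $U_t$, the sum of the shocks to the assets held, is a standard Gaussian random walk. Since $\max_i x_t(i)/t-r(\sigma_t)\to0$ almost surely (a.s.),

$$\liminf_t r(\sigma_t)\ge\min_a\mu_a(a)\quad\text{a.s.}\tag{4}$$

[^2]: For the "if" direction, use the uniform belief on the maximizers. Condition (1) also describes the weaker notion of equilibrium in which each action may be justified by a different belief on $\Omega^\theta(\sigma)$. Adopting that notion changes none of the results in this section.

## 5.1 Three Assets

**Theorem 2.** *Let $n=3$ and $\mu(a)=2e_a+3e_{a+1}-5e_{a-1}$, with indices modulo 3. For this return matrix and all matrices in a neighborhood of it, there is a unique BN-E $\sigma^*$, and the following hold for every $\alpha>1$, $\delta<1$, prior, and policy.*

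*(i) In the downward family, $M(\sigma^*)<0$, so $\theta$ fails the equilibrium test. Yet $\theta$ is robust, with $s=1$.*

*(ii) In the upward family, $M(\sigma^*)>0$, so $\theta$ passes the equilibrium test. Yet for every $\epsilon>0$, some $\epsilon$-competitor almost surely replaces $\theta$ forever.*

Part (i) shows that the convergence hypothesis cannot be dropped from Ba's Theorem 5 and that her Theorem 7 does not extend to three actions. Part (ii) shows that a strict version of the test is not sufficient either. Her condition that the equilibrium be *p-absorbing*, meaning that play can eventually stay in its support, does not help, because $\sigma^*$ has full support.

The model in part (i) survives because the investor never reaches equilibrium. Equilibrium data would show that no asset has an edge. The data she actually generates eventually always show some asset with a large edge. She repeatedly changes her mind about which asset it is, and never finds a reason to doubt that there is one.

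## 5.2 Many Assets

One might hope to repair the test by refining the equilibrium concept or by examining finitely many strategies at once. Call a *static criterion* any first-order formula in the entries of $\mu$ that is built from real constants, $+$, $\times$, $<$, $\exp$, and quantifiers over real variables. In the investment problem, this language can express Berk-Nash equilibrium, its strictness refinements, local KL-minimization, and Ba's local dominance.

**Theorem 3.** *Consider the downward family, and fix any $\alpha>1$ and $\delta<1$.*

*(i) There are a number of assets $n$ and a computable sequence of rational return matrices $\mu^1,\mu^2,\dots$ such that $\theta$ is robust under $\mu^m$ if and only if the $m$-th Turing machine halts on only finitely many inputs.*

*(ii) For this $n$, no static criterion describes the set of return matrices under which $\theta$ is robust.*

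*(iii) When $n$ is part of the input, deciding robustness from a rational return matrix is PSPACE-hard, even among matrices that have a neighborhood on which the answer is constant.*

*Model $\theta$ fails the equilibrium test in every instance constructed for (i) and (iii).*

The set of machines in part (i) is $\Sigma^0_2$-complete, so neither it nor its complement can be enumerated by an algorithm (Soare, 1987). Thus some robust models escape any given system of sound, mechanically verifiable sufficient conditions. Likewise, some non-robust models escape any such system of refutations.

The proof makes the investor carry out a computation. Write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, and let $|\cdot|$ be the sup norm. A *circuit* on inputs $\xi\in[0,1]^d$ consists of gates

$$g_0=1,\qquad g_i=\xi(i)\quad(1\le i\le d),\qquad g_i=\Big(\sum_{l<i}c_{il}g_l\Big)^+\quad(d<i\le J),$$

with rational coefficients. Among the gates with $d<i<J$, there are $d$ distinct *outputs*, which must define a map $f:[0,1]^d\to[0,1]^d$. The last gate is the *alarm* $\varphi(\xi)$.

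**Proposition 2.** *From any circuit one can compute, in polynomial time, a rational return matrix $\mu$ with $9J+21$ assets and the following property. There is a constant $C$ such that, for all sufficiently small $\rho\ge0$ and every return matrix within $\rho$ of $\mu$, model $\theta$ fails the equilibrium test in the downward family. Moreover, for every $\beta>0$:*

*(a) At every prior and policy, almost every path of the dogmatic modeler generates a sequence $(\xi_j)$ in $[0,1]^d$ with*

$$\xi_{j+1}=f(\xi_j)+\zeta_j,\qquad|\zeta_j|\le C\rho+\beta8^{-j},$$

*such that $M_\infty\ge1$ if $\varphi(\xi_j)=0$ for all large $j$, and $M_\infty\le-1$ if $\varphi(\xi_j)\ge1$ infinitely often.*

*(b) For every $\xi\in[0,1]^d$, there is a prior at which, with positive probability, the path generates such a sequence with $\xi_0=\xi$.*

*(c) If $\rho=0$, the sequence in (a) almost surely has infinitely many $j$ such that $\xi_{j+1}>\sum_{l>j}4^{\,l-j}\zeta_l^-$ in every coordinate.*

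The idea is to use an outward spiral, like the one in Theorem 2, as a clock. During each turn the investor passes through a list of assets, and the time she spends on each one evaluates a gate. Holding the asset attached to the alarm lowers all returns equally. This leaves her beliefs within the model unchanged, but it exposes the edge as too large.

Noise shrinks geometrically relative to the spiral, so it does not spoil the computation. It also has a useful role, recorded in part (c). A counter is stored as a small positive number, and a stored value of zero would represent an infinite counter. Part (c) rules this out almost surely.

# 6 Concluding Remarks

The equilibrium test is necessary for constrained local robustness with two actions, or when the family has a single locally best explanation. With three actions and three rival explanations, it can reverse the correct prediction. What matters is the fit along the whole long-run path of play, and with many actions no static criterion captures it.

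I have not tried to minimize the number of assets in Theorem 3(i), and that part uses exactly specified returns. It would be useful to know the smallest number of actions at which static criteria cease to exist, and in particular whether one exists for three.

# A Auxiliary Lemmas

**Lemma 1.** *For any fixed $\omega,\omega'\in\Omega^q$, almost surely,*

$$t^{-1}\ln\frac{L_t(\omega')}{L_t(\omega)}-\big[K(\sigma_t,\omega)-K(\sigma_t,\omega')\big]\to0.$$

*Under Assumption 1, also $t^{-1}\nabla\ln L_t+\nabla K(\sigma_t,\cdot)\to0$ a.s., uniformly on the balls in that assumption.*

*Proof.* Draw an i.i.d. sequence of outcomes for each action, and let the $j$-th use of the action reveal the $j$-th draw. Apply the strong law to each sequence. An action used finitely often contributes $o(1)$. For the gradient, use the uniform strong law: sample means of a function that is continuous in a compact parameter and has an integrable envelope converge uniformly a.s. (Jennrich, 1969). □

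**Lemma 2.** *Under Assumption 1, for $\mathbb P_B$-almost every path with $M_\infty>0$, there is $\epsilon>0$ such that $l_t^{\theta^c}\le\alpha l_t^\theta$ for all $t$ and all $\epsilon$-competitors.*

*Proof.* Let $\bar L_t=\max_{\Omega^\theta}L_t$, and define

$$D_\epsilon=\sup\Big\{\frac{L_t(\omega')-L_t(\omega)}{\bar L_t}:\ t\ge0,\ \omega\in\Omega^\theta,\ \omega'\in\Omega^q,\ \|\omega'-\omega\|\le\epsilon\Big\}.$$

I claim that $D_\epsilon\to0$ as $\epsilon\to0$. Otherwise there are $\beta>0$, $\omega\in\Omega^\theta$, parameters $\omega_j\to\omega$, and dates $t_j$ with

$$L_{t_j}(\omega_j)-L_{t_j}(\omega)\ge\beta\bar L_{t_j}.$$

Continuity of each $L_t$ forces $t_j\to\infty$. Pass to a subsequence along which $\sigma_{t_j}\to\sigma$ and $(\omega_j-\omega)/\|\omega_j-\omega\|\to v\in\mathcal T(\omega)$.

By Lemma 1, $t^{-1}\nabla\ln L_t$ is bounded near $\omega$, so $t_j^{-1}\ln[L_{t_j}(\omega_j)/L_{t_j}(\omega)]\to0$. Since $L_{t_j}(\omega_j)\ge\beta\bar L_{t_j}$, Lemma 1 gives $\omega\in\Omega^\theta(\sigma)$. Since $L_{t_j}(\omega_j)>L_{t_j}(\omega)$, the mean value theorem and Lemma 1 give $\nabla K(\sigma,\omega)\cdot v\le0$. Thus $M(\sigma)\le0$, a contradiction.

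Take $\epsilon$ smaller than a third of every distance between parameters of $\theta$. Each parameter of an $\epsilon$-competitor is then within $\epsilon$ of exactly one $\omega\in\Omega^\theta$. By the Prokhorov bound, those near $\omega$ have total prior probability at most $\pi_0^\theta(\omega)+\epsilon$. With $\underline\pi=\min_\omega\pi_0^\theta(\omega)$,

$$l_t^{\theta^c}\le\sum_\omega\big(\pi_0^\theta(\omega)+\epsilon\big)L_t(\omega)+D_\epsilon\bar L_t\le\Big(1+\frac{\epsilon+D_\epsilon}{\underline\pi}\Big)l_t^\theta.$$

The factor in parentheses is at most $\alpha$ for small $\epsilon$. □

**Lemma 3.** *Let $\Sigma$ be a nonempty compact set of strategies at none of which $\theta$ is locally KL-minimizing. For every prior, policy, and $\epsilon>0$, there is an $\epsilon$-competitor to which any switch is permanent, and*

$$\mathbb P_S(\text{no switch occurs})\le\mathbb P_B\big((\sigma_t)\text{ has no limit point in }\Sigma\big).$$

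*Proof.* For each $\sigma\in\Sigma$, some $\omega'\in\Omega^q$ within $\epsilon$ of $\Omega^\theta$ satisfies $K(\sigma,\omega')<\min_{\Omega^\theta}K(\sigma,\cdot)$. This inequality also holds near $\sigma$. By compactness, a finite set $F$ contains such a parameter for every $\sigma\in\Sigma$.

Let $\Omega^{\theta^c}=\Omega^\theta\cup F$ and $\beta=\min\{\epsilon,1-1/\alpha\}$. Let the competitor's prior put weight $1-\beta$ on $\pi_0^\theta$ and spread $\beta$ evenly over $F$. This is an $\epsilon$-competitor. Since $l_t^{\theta^c}\ge l_t^\theta/\alpha$, the agent never switches back.

Until her first switch, she acts as a dogmatic modeler. On almost every dogmatic path with a limit point in $\Sigma$, Lemma 1 shows that $l_t^{\theta^c}/l_t^\theta$ is unbounded, so a switch occurs. □

# B Proofs of Results

## B.1 Proof of Theorem 1

On the event that $l_t^{\theta^c}\le\alpha l_t^\theta$ for all $t$, the switcher and the dogmatic modeler have the same history. The events in Lemma 2 increase as $\epsilon$ falls, so $s\ge\mathbb P_B(M_\infty>0)$. This also proves the sufficient condition.

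For $c>0$, the set $\Sigma=\{M\le-c\}$ is compact by lower semicontinuity. By Lemma 3, for every $\epsilon$, some $\epsilon$-competitor leaves $\theta$ a probability of at most $\mathbb P_B(M_\infty>-c)$ of being kept. (The bound is trivial if $\Sigma$ is empty.) This proves the last assertion. Letting $c\downarrow0$ gives the upper bound on $s$. □

## B.2 Proof of Proposition 1

Suppose $\theta$ fails the test, and fix a prior and policy. I use three observations about the dogmatic modeler.

First, the set $\mathcal L$ of limit points of $(\sigma_t)$ is compact and connected, because $\sigma_{t+1}-\sigma_t\to0$. Second, Lemma 1 implies that the posterior a.s. concentrates on $\Omega'=\bigcup_{\sigma\in\mathcal L}\Omega^\theta(\sigma)$.

Third, suppose action $b$ is myopically optimal, and action $a$ is not, under every parameter in $\Omega'$. Then $a$ is eventually never played. Indeed, playing $b$ forever beats every plan that starts with $a$ by a fixed amount under $\Omega'$, and it loses a bounded amount under the remaining parameters, whose probability vanishes.

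(i) Let $\Sigma$ be the set of BN-E. If $\sigma\notin\Sigma$, no belief on $\Omega^\theta(\sigma)$ makes the agent indifferent. One action $b(\sigma)$ is therefore strictly better under every parameter in $\Omega^\theta(\sigma)$. Since $\Omega^\theta(\sigma')\subseteq\Omega^\theta(\sigma)$ for $\sigma'$ near $\sigma$, the map $b(\cdot)$ is locally constant. If $\mathcal L$ misses $\Sigma$, then $b(\cdot)$ equals a constant $b$ on $\mathcal L$, and the agent eventually plays only $b$. The pure strategy $b$ then lies in $\mathcal L$ and is a BN-E, a contradiction.

(ii) Let $\Sigma$ consist of the BN-E and of all strategies with $|\Omega^\theta(\sigma)|>1$. This set is compact, and $\theta$ is locally KL-minimizing nowhere on it. If $\mathcal L$ misses $\Sigma$, connectedness gives $\Omega'=\{\omega\}$ for some $\omega$. Eventually only actions that are optimal under $\omega$ are played. Every point of $\mathcal L$ is then a BN-E, a contradiction.

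In both cases $\mathcal L$ meets $\Sigma$ a.s. By Lemma 3, $\theta$ is not robust. □

## B.3 Proof of Theorem 2

Every support other than $\mathcal A$ has the form $\{a\}$ or $\{a,a+1\}$. For a strategy with such a support,

$$\mu_{a+1}(\sigma)-\mu_a(\sigma)=\sigma(a)+7\sigma(a+1)\ge1,$$

which violates (1). With full support, (1) requires the coordinates of $\mu(\sigma)$ to be equal. They sum to zero, so $\mu(\sigma)=0$. The circulant matrix $\mu$ has eigenvalue 0 on constant vectors, and its other two eigenvalues have real part 3. Hence the equations $\mu_1(\sigma)=\mu_2(\sigma)=\mu_3(\sigma)$ and $\sum_a\sigma(a)=1$ form a nonsingular system whose solution $\sigma^*$ is uniform, with $r(\sigma^*)=0$.

The strict inequality and the nonsingularity survive small perturbations. Every nearby matrix therefore has a unique BN-E, with $r(\sigma^*)<1/2$, and satisfies $\min_a\mu_a(a)>3/2$.

By (2), $M^\downarrow(\sigma^*)<0<M^\uparrow(\sigma^*)$. By (2) and (4), $M^\downarrow_\infty\ge1/2$ and $M^\uparrow_\infty\le-1/2$ a.s. Part (i) follows from Theorem 1. Part (ii) follows from Lemma 3 with $\Sigma=\{r\ge3/2\}$. □

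## B.4 Proof of Proposition 2

The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on the circuit and may change from line to line. The function $\operatorname{clip}$ truncates each coordinate to $[0,1]$. Set

$$p=6J+13,\qquad R=100p^2,\qquad\eta=\frac1{100R}.$$

**The clock.** Define points of $\mathbb R^2$ by

$$P_k=(1,k)\quad(0\le k\le p),\qquad P_{p+1}=-2p\,(2,p),\qquad P_{p+2}=RP_0.$$

*Stage* $k\in\{1,\dots,p+2\}$ has the cone $\Gamma_k$ spanned by $P_{k-1}$ and $P_k$, and the step $v_k=P_k-P_{k-1}$. Each $\det(P_{k-1},P_k)$ is positive, and the cones go once around the plane. Let

$$\ell_k(z)=(1+k-k^2)z_1+(2k-1)z_2\quad(0\le k\le p+1),\qquad\ell_{p+2}=\ell_0,\qquad V=\max_k\ell_k.$$

For $0\le i\le p+1$ and $0\le k\le p$,

$$\ell_i(P_k)=1+k^2-(i-k)(i-k-1),\qquad\ell_i(P_{p+1})=2p\,[\,p-2-2i(p+1-i)\,].$$

So at each $P_k$, the maximum is attained by exactly the two adjacent stages. The values $V(P_k)$ are integers that increase strictly from 1 to $R$. It follows that $V=\ell_k$ on $\Gamma_k$ and that $\ell_k(v_k)\ge1$. Checking the points $P_k$ gives $|z_1|\le V(z)$.

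Moreover, if $z=\lambda P_{k-1}+\lambda'P_k$ and $\ell_k(z)\ge V(z)-\Delta$, then

$$\lambda,\lambda'\ge-\Delta\qquad\text{and}\qquad\ell_k(z)\le R(\lambda^++\lambda'^+).\tag{5}$$

The first claim holds because the differences between $\ell_k(z)$ and the values of the two neighboring stages are positive integer multiples of $\lambda$ and $\lambda'$. The second holds because $1\le V(P_i)\le R$.

**The program.** There are registers $b=(b_0,\dots,b_J,b_*)$. An *instruction* is a pair $(h,w)$. Here $h$ is a linear function of $(z_1,b)$ with $|h|\le|z_1|+|b|$, and $w$ is a vector of register increments with $|w|\le1$ and $\Lambda:=-h(0,w)>0$. Its *ideal execution* takes time $h^+/\Lambda$ and adds $(h^+/\Lambda)w$ to $b$.

Let $\bar c=1+\sum|c_{il}|$, so that every gate is at most $\bar c^{\,J}$. Let $\kappa=R\bar c$ and $\gamma=1/(8\kappa\bar c^{\,J})$. The program has $3J+6$ instructions, in the following order.

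1. *Reset.* Assign the interval $[\gamma,\gamma]$ to register 0, the interval $[0,\gamma/R]$ to the input registers $1,\dots,d$, and $[0,0]$ to the others. For each register $i$ with interval $[\underline b,\bar b]$, use the instructions $(b_i-\bar bz_1,\,-e_i)$ and $(\underline bz_1-b_i,\,e_i)$.

2. *Evaluate.* For $l=0,\dots,J$, use $(b_l,w^l)$, where
$$\kappa w^l=-e_l+R_l\sum_{i>\max\{l,d\}}c_{il}e_i+o_l.$$
Here $R_l=R$ for inputs and $R_l=1$ otherwise. The vector $o_l$ is $e_i$ if gate $l$ is the $i$-th output, and is zero if gate $l$ is not an output.

3. *Spare.* Use $(b_*,\,-e_*+e_1+\dots+e_d)$.

When $z_1=T>0$, define the *reading*

$$\xi=\operatorname{clip}\big(R(b_1,\dots,b_d)/(\gamma T)\big).$$

Suppose $|b|\le T/8$, and execute the program ideally. The reset leaves $b_0=\gamma T$, leaves $b_i=\gamma T\xi(i)/R$ for inputs, and clears the other registers. By induction, $b_l^+=\gamma Tg_l/R_l$ when gate $l$ is evaluated. The input registers are emptied before the outputs write to them, so they end at $\gamma Tf(\xi)$. The spare instruction takes no time, the alarm instruction $(b_J,w^J)$ takes time $\kappa\gamma T\varphi(\xi)$, and no instruction takes more than $T/4$.

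**The assets.** Write $Z=(z,b)$. Each asset $a$ has a linear function $S_a(Z)$ and a step $D_a$.

- Each stage $k$ has an *idle* asset, with $S_a=\ell_k(z)$ and $D_a=(v_k,0)$.
- The $i$-th instruction $(h,w)$ has a *working* asset at stage $k=2i$, with $S_a=\ell_k(z)+\eta h$ and $D_a=(v_k,w)$.

There are $9J+21$ assets, and the working assets occupy stages $2,4,\dots,p-1$. Every asset satisfies $S_a(D_a)\ge1-\eta$. Let $a^\circ$ and $a^*$ be the working assets of the alarm and spare instructions. Define

$$\mu_i(a)=4S_i(D_a)-H\,\mathbf 1\{a=a^\circ\},\qquad H=\frac{16R(\bar\mu+1)}{\gamma},\qquad\bar\mu=4\max_{i,a}|S_i(D_a)|.\tag{6}$$

These numbers are rational and can be computed in polynomial time.

**Step 1: The equilibrium test fails.** Let $\sigma$ be a BN-E under $\mu$, and let $Z=\sum_a\sigma(a)D_a$, so that $|b|\le1$. By (1), every asset in the support maximizes $S_i(Z)$.

The vector $z$ is an average of the clock steps of these assets, and $\det(z,z)=0$. Hence some asset $a$ in the support, of stage $k$ say, has $\det(z,v_k)\le0$. In the notation of (5),

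$$\det(z,v_k)=(\lambda+\lambda')\det(P_{k-1},P_k),$$

so $\lambda+\lambda'\le0$. Applying (5) with $\Delta=\eta(V(z)+1)$ gives $\lambda^++\lambda'^+\le\Delta$. Therefore

$$V(z)\le S_a(Z)\le(R+1)\Delta\le(V(z)+1)/50.$$

It follows that $S_a(Z)\le1/49$ and $r(\sigma)\le4/49<1$. The set of BN-E has a closed graph in the return matrix, so $r<1$ at every BN-E for small $\rho$ as well.

**Step 2: The clock grows linearly.** Let $Z_{t+1}=Z_t+D_{a_t}$. I use two initializations.

For parts (a) and (c), take any prior and set $Z_0=0$. For part (b), number the first period $t=T_0$, where $T_0$ is a large even integer. Start from $z=(T_0,T_0/2)$, with input registers $\gamma T_0\xi/R$ and all other registers zero. Take the prior proportional to $\exp(4S_i(Z_{T_0}))$, and shift all scores by a constant so that $x_{T_0}(i)=4S_i(Z_{T_0})$.

Let $N_t$ count the periods before $t$ in which $a^\circ$ is held, and define $\nu_t$ by

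$$x_t(i)+HN_t=4\big[S_i(Z_t)+\nu_t(i)\big].\tag{7}$$

The investor maximizes $S_i(Z_t)+\nu_t(i)$. The vector $4\nu_t$ has three components: the standard Gaussian random walk $W_t$ of return shocks, a term of size at most $\rho t$, and a constant that is zero in the second initialization.

Almost surely, $|W_t|$ and $|U_t|$ are at most $t^{2/3}$ for all large $t$. In the second initialization, these bounds hold for all $t\ge T_0$ with probability tending to one as $T_0\to\infty$, and the initial value of $\max_iS_i$ is at least $T_0$. I work on these events and at these dates.

Apply the argument for (3) to the left side of (7). Since $S_a(D_a)\ge1-\eta$, for small $\rho$ it gives $\max_iS_i(Z_t)\ge0.8\,t$. Also $|b_t|\le t$ and $\max_iS_i\le V+\eta(V+|b|)$, and the steps are bounded. Hence

$$t/2\le V(z_t)\le Ct,\qquad|b_t|\le t,\qquad|\nu_t|\le C(\rho t+t^{2/3}).\tag{8}$$

**Step 3: One turn of the clock.** Call a date a *start with scale $T$* if $z_1=T>0$ and $0\le z_2-T/2<1$.

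**Claim.** *There are constants $C_0>1$ and $c_0>0$ with the following property. Suppose that, throughout $[t,C_0t]$, the first two conditions in (8) hold and*

$$|\nu_\tau-Ae_{a^*}|\le E,\qquad\text{where }A\ge0,\ E\ge1,\ A+E\le c_0t.$$

*Then $(t,C_0t]$ contains a start. If $t$ is itself a start with scale $T$, the next start $t'$ has scale $T'=RT+O(E)$, and $|b_{t'}|\le|b_t|+pT$. If also $|b_t|\le T/8$, the readings at $t$ and $t'$ satisfy*

$$\xi'=\operatorname{clip}\Big(f(\xi)+\frac{A}{\eta\gamma T}\mathbf 1\Big)+O(E/T),\tag{9}$$

*and $a^\circ$ is held $\kappa\gamma T\varphi(\xi)+O(E)$ times between $t$ and $t'$.*

*Proof of the claim.* I first locate the assets that can be held. Compare the asset held, of stage $k$, with the best idle asset. This gives $\ell_k(z)\ge V(z)-\Delta$, where $\Delta=2E$ if the asset held is idle. In every case one can take $\Delta=4\eta V(z)$, because

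$$\eta(V+|b|)+2E+A\le4\eta V$$

when $c_0$ is small. By (5), an idle asset is held only within distance $O(E)$ of its cone.

For $k\le p$, we have $z_1=\lambda+\lambda'$, and (5) gives $(1-4\eta)V\le R(z_1+8\eta V)$. Thus $z_1\ge90\eta V$. Since $\lambda=kz_1-z_2$ and $\lambda'=z_2-(k-1)z_1$, an asset of stage $k\le p$ is held only when

$$z_1>0\qquad\text{and}\qquad k-1.1\le z_2/z_1\le k+0.1.\tag{10}$$

Next consider the vector field that equals $v_k$ on $\Gamma_k$. It equals $(0,1)$ on all of $\Gamma_1,\dots,\Gamma_p$, so it jumps only on the three rays through $P_0$, $P_p$, and $P_{p+1}$. By (10), working assets are held only when $0.9\le z_2/z_1\le p-0.9$, where their clock step agrees with the field.

Therefore $z$ follows the field except in strips of width $O(E)$ around the three rays. For small $c_0$, these strips are disjoint in the region $V\ge t/2$. Inside the strip around the ray through $P$, the step is one of the two adjacent values of the field, and both raise $\det(P,z)$ by at least 1. Each passage is thus one-way and lasts $O(E)$ periods. Between strips, $z$ moves along a straight line transversal to the next ray. So over any two turns, $z$ stays within $O(E)$ of the exact flow.

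The exact flow takes $TP_{k-1}$ to $TP_k$ in time $T$. It multiplies the scale by $R$ in one turn, and completes two turns from $z_t$ in time $O(V(z_t))=O(t)$. Choose $C_0$ large enough to cover this time. Each turn crosses the ray $z_2=z_1/2>0$ once, with steps $(0,1)$, and so contains one start. From a start with scale $T$, working assets are held for at most $pT$ periods before the next start. This proves the assertions about $t'$, $T'$, and $b_{t'}$.

Finally, suppose $|b_t|\le T/8$. By (8), $T$ is of the same order as $t$. Consider the instruction $(h,w)$ at stage $k$, during the periods with $z_2/T\in[k-3/2,\,k+1/2)$. By (10), no other working asset is held in these periods, and $z_1$ stays equal to $T$.

Let $\tilde h=h+A/\eta$ for the spare instruction and $\tilde h=h$ otherwise. Comparing the two assets of stage $k$ shows that the working asset is held only if $\tilde h\ge-2E/\eta$, and the idle asset only if $\tilde h\le2E/\eta$. In the more than $T/2$ periods with $z_2/T\in(k-0.9,\,k-0.1)$, no other asset can be held. Each use of the working asset lowers $\tilde h$ by $\Lambda$. If the initial value of $\tilde h$ satisfies $\tilde h^+/\Lambda\le T/3$, the working asset is therefore held $\tilde h^+/\Lambda+O(E)$ times.

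Ideal execution is Lipschitz in the registers, and its running times are at most $T/4$. For small $c_0$, the additional time $A/\eta$ of the spare instruction is also at most $T/4$. By induction along the program, the condition on $\tilde h$ holds at every instruction and the cumulative error is $O(E)$. The input registers end at

$$\gamma Tf(\xi)+(A/\eta)\mathbf 1+O(E).$$

Dividing by $\gamma T'/R$ and clipping gives (9). The count for $a^\circ$ is its ideal running time plus $O(E)$. □

**Step 4: Parts (a) and (b).** For small $\rho$ and large $t$, (8) allows us to apply the claim with $A=0$ and $E=C(\rho t+t^{2/3})$. There are infinitely many starts, and consecutive ones satisfy

$$R/2\le T'/T\le2R,\qquad\frac{|b_{t'}|}{T'}\le\frac2R\Big(\frac{|b_t|}T+p\Big).$$

Hence $|b|\le T/8$ at all sufficiently late starts, and at all starts in the second initialization. Number these starts $j=0,1,\dots$, with scales $T_j$ and readings $\xi_j$. Since $(R/2)^{1/3}\ge8$, (9) gives

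$$|\zeta_j|\le C\rho+CT_0^{-1/3}8^{-j}.$$

Beginning the numbering late enough, or taking $T_0$ large in the second initialization, makes $CT_0^{-1/3}\le\beta$. In the second initialization, $\xi_0=\xi$.

If $\varphi(\xi_j)=0$ for all large $j$, summing the alarm counts gives $N_t=O(\rho t)+o(t)$. By (7) and Step 2, $\liminf r(\sigma_t)\ge3.2-O(\rho)\ge2$. Thus $M_\infty\ge1$.

If $\varphi(\xi_j)\ge1$ and $j$ is large, then $a^\circ$ is held at least $\gamma T_j/2$ times before the next start. By (8), that start occurs by date $4T_{j+1}\le8RT_j$. The frequency of $a^\circ$ is then at least $\gamma/(16R)$, and (6) gives $r(\sigma_t)\le-1+\rho\le0$. If this happens infinitely often, $M_\infty\le-1$.

**Step 5: Part (c).** Let $\rho=0$ and $\psi(t)=\sqrt{2t\ln\ln t}$. Strassen's (1964) theorem states the following. Almost surely, the linearly interpolated paths $\lambda\mapsto W_{\lambda t}/\psi(t)$ on $[0,1]$ are relatively compact in the uniform norm. Their limit points are exactly the absolutely continuous functions $g$ with $g(0)=0$ and $\int\|g'\|^2\le1$.

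In particular, $|W_t|\le2\psi(t)$ for large $t$. Now take $g(\lambda)=L^{-1/2}\min\{L\lambda,1\}e_{a^*}$. For every $L>1$ and $\epsilon>0$, the theorem gives arbitrarily large $\tau$ such that

$$|W_t-\psi(\tau)e_{a^*}|\le\epsilon\psi(\tau)\qquad\text{for all }t\in[\tau,L\tau].$$

Fix an integer $Q$, take $L=C_0^{Q+2}$, and choose such a $\tau$. Let $j$ be the first start after $\tau$, so that $T_j$ is of the same order as $\tau$. Write $\bar\psi=\psi(\tau)/\tau$.

The claim applies to the starts $j,\dots,j+Q$ with $A=\psi(\tau)/4$ and $E=\epsilon\psi(\tau)$. By (9), in every coordinate,

$$\xi_{j+1}\ge(c-C\epsilon)\bar\psi,\qquad\zeta_l^-\le C\epsilon\bar\psi\,8^{-(l-j)}\quad(j<l\le j+Q).$$

For $l>j+Q$, apply the claim with $A=0$ and $E=C\psi(T_l)$. Since $\psi(t)/t^{2/3}$ is eventually decreasing,

$$|\zeta_l|\le C\psi(T_l)/T_l\le C\bar\psi\,8^{-(l-j)}.$$

The constants do not depend on $Q$ or $\epsilon$. Therefore $\sum_{l>j}4^{\,l-j}\zeta_l^-\le C(\epsilon+2^{-Q})\bar\psi$. For small $\epsilon$ and large $Q$, this is less than $(c-C\epsilon)\bar\psi$. □

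## B.5 Proof of Theorem 3

Circuits can compute linear combinations, absolute values, minima, and $\operatorname{clip}$. They can perform Boolean operations exactly on $\{0,1\}$. They can also multiply a number $x\in[0,1]$ by a bit $b$, using $(x+b-1)^+$. All outputs below are clipped to $[0,1]$. Define

$$\operatorname{bit}(x)=\operatorname{clip}(3x-1),\qquad\operatorname{gap}(x)=\big(3-12|x-\tfrac12|\big)^+.$$

If $\operatorname{gap}(x)<1$, then $\operatorname{bit}(x)\in\{0,1\}$. If $x$ is within $1/4$ of 0 or 1, then $\operatorname{gap}(x)=0$ and $\operatorname{bit}(x)$ is that value.

**Part (i).** A *counter machine* has finitely many control states and finitely many nonnegative integer counters. In one step, it observes its control state and which counters are zero. It then moves to a new control state and changes each counter by at most one, never lowering a zero counter.

Let $\Pi(m,v)$ be the primitive recursive statement that $v$ is not the code of a halting computation of Turing machine $m$. Use a coding in which each computation has one code. Machine $m$ halts on finitely many inputs if and only if $\Pi(m,v)$ holds for all large $v$.

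Primitive recursive functions are computed by nested bounded loops (Meyer and Ritchie, 1967). Implement each loop, including those that copy or clear counters, so that it runs down a counter that its body never increases. By induction on the nesting depth, the resulting routine terminates from every control state and all counter values.

Build one counter machine that repeats the following cycle. From a state called *check*, it increases $v$, clears its scratch counters, and evaluates $\Pi$ on its first counter and $v$, leaving both unchanged. It returns to *check* if $\Pi$ holds and otherwise enters an absorbing state called *fail*. Call an infinite run *$m$-good* if it avoids *fail* and its first counter equals $m$ at every visit to *check*. Every configuration leads to *check* or *fail*. Hence an $m$-good run exists if and only if Turing machine $m$ halts on finitely many inputs.

Encode the control state by a unit vector, and a counter value $k$ by the coordinate $\chi=4^{-k}/2$. The map $f$ reads the control coordinates with $\operatorname{bit}$, and tests a counter for zero with $\operatorname{clip}(12\chi-3)$. It writes the next control state. It multiplies $\chi$ by $1/4$, $1$, or $4$ according to whether the counter rises, stays, or falls. The alarm $\varphi$ is the sum of the following nonnegative terms:

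- $\operatorname{gap}$ of each control coordinate;
- $(2-24|\chi-7/24|)^+$ for each counter, which is at least 1 on $[1/4,1/3]$;
- a Boolean term equal to 1 if the control bits do not form a unit vector or indicate *fail*;
- the minimum of the *check* bit and $\operatorname{clip}(20|4^m\chi^{(1)}-1/2|-1)$, where $\chi^{(1)}$ encodes the first counter.

The circuit depends on $m$ only through the number $4^m$ in its coefficients. Let $\mu^m$ be the matrix from Proposition 2, and take $\rho=0$. The number of assets does not depend on $m$.

Suppose an $m$-good run exists. Apply Proposition 2(b) to the code of its initial configuration. Consider a counter with successive values $k_j$ in this run. As long as the circuit makes the same decisions as the run, the relative error in this counter's coordinate is at most

$$2\sum_j4^{k_{j+1}}|\zeta_j|\le16\beta\,4^{k_0}.$$

For small $\beta$, this is below $1/20$ for every counter, and the control errors are below $1/4$. By induction, every decision is correct and $\varphi(\xi_j)=0$ for all $j$. Thus $M_\infty\ge1$ with positive probability, and $\theta$ is robust by Theorem 1.

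Conversely, suppose no $m$-good run exists. Fix a prior, a policy, and a path satisfying Proposition 2(a) and (c). Suppose that $\varphi(\xi_j)<1$ for all large $j$. Then the control bits and zero tests are eventually Boolean, and the control bits follow the machine's transition rule without entering *fail*. Each counter coordinate satisfies $\chi_{j+1}=4^{\iota_j}\chi_j+\zeta_j$, where $\iota_j\in\{-1,0,1\}$ and $\zeta_j$ now denotes the error in that coordinate. Define

$$\tilde\chi_j=\chi_j+\sum_{l\ge j}4^{-(\iota_j+\dots+\iota_l)}\zeta_l.$$

By (a), the series converges and $\tilde\chi_j-\chi_j\to0$. Also $\tilde\chi_{j+1}=4^{\iota_j}\tilde\chi_j$ exactly. By (c), $\tilde\chi_j>0$ for arbitrarily large $j$, and hence for all large $j$.

Let $k_j$ be the integer with $4^{k_j}\tilde\chi_j\in(0.3,\,1.2]$. Then $k_{j+1}=k_j-\iota_j$. For large $j$, we have $k_j\ge0$ because $\chi_j\le1$. Since $\chi_j\notin[1/4,1/3]$, we also have $k_j=0$ exactly when the circuit's test reports zero. At *check*, the first coordinate satisfies $4^m\chi_j\in(0.4,0.6)$, so its $k_j$ equals $m$ for large $j$.

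These integers and the control states form an $m$-good run, a contradiction. Hence $\varphi(\xi_j)\ge1$ infinitely often, and $M_\infty\le-1$ a.s. at every prior and policy. By Theorem 1, $\theta$ is not robust.

**Part (ii).** By (6) and the definitions preceding it, $\mu^m=\Phi(4^m)$ for a fixed map $\Phi$ built from arithmetic operations, absolute values, and maxima. Suppose a static criterion described robustness. The set of $\lambda\ge1$ for which $\Phi(\lambda)$ satisfies it would then be definable in the real field with exponentiation. Every such subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996). Robustness under $\mu^m$ would therefore be the same for all large $m$. This contradicts part (i), since infinitely many Turing machines halt on no input and infinitely many halt on every input.

**Part (iii).** Take a deterministic polynomial-space machine and an input. For some $N$ polynomial in the input length, the machine halts within $2^N-1$ steps. Let halting configurations be fixed points.

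Define a Boolean map $F$ on pairs consisting of a configuration and an $N$-bit timer. If the timer is below $2^N-1$, then $F$ advances both by one step, acting arbitrarily on invalid configurations. Otherwise it restores the initial configuration and sets the timer to zero. Let the warning bit be 1 when the timer is full and the configuration is not accepting. Both $F$ and this bit have Boolean circuits that can be constructed in polynomial time.

If the machine accepts, the orbit of the initial pair never gives a warning. If it rejects, every orbit gives infinitely many warnings, since every orbit is eventually restarted.

Let $f=F\circ\operatorname{bit}$, using a circuit extension of $F$. Let $\varphi(\xi)$ be the warning bit of $\operatorname{bit}(\xi)$ plus $\sum_i\operatorname{gap}(\xi(i))$. Apply Proposition 2 with $\beta=1/8$ and a sufficiently small $\rho>0$ such that $C\rho<1/8$. Then $|\zeta_j|<1/4$.

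If the machine accepts, apply Proposition 2(b) to the initial pair. The sequence stays within $1/4$ of its Boolean orbit, so $\varphi(\xi_j)=0$ throughout. By Theorem 1, $\theta$ is robust.

If the machine rejects and $\varphi(\xi_j)<1$ for all large $j$, then $\operatorname{bit}(\xi_j)$ is eventually an orbit of $F$ with no warnings, which is impossible. Thus $M_\infty\le-1$ a.s. at every prior and policy, and $\theta$ is not robust.

Both conclusions hold for every return matrix within $\rho$ of $\mu$, which proves (iii). The final assertion of the theorem is part of Proposition 2. □
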